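# Stateless Load Balancing of Divisible Items with Many Bins: Three Fragments and Doubly Logarithmic Migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributing $N$ arbitrarily divisible items over $B$ bins so that all loads are equal and each bin holds fragments of few items. For $B\ge N$, two fragments per bin suffice and can be found in linear time [Bals et al., 2026]. The assignment can therefore be recomputed whenever the workload changes or a machine fails. We determine, up to a constant factor, how much data such a recomputation has to move.

For $B\ge N$, we give a randomized rule with exact balance and at most *three* fragments per bin. It is *stateless*: its output depends only on the item sizes, the set of available bins, and a fixed random seed. For any two instances chosen independently of the seed, the expected difference between its outputs is within a factor $O(\log\log N)$ of the movement forced by the change of instance. For $B\ge(1+\eta)N$ with fixed $\eta>0$, two fragments suffice. More generally, for all $B\ge N$ and $k\ge3$, the best factor with $k$ fragments per bin is

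$$\Theta\left(\log\left(2+\frac{\log N}{\log(k+B/N)}\right)\right).$$

The lower bound holds even for amortized algorithms that know all changes in advance. Hence, in the worst case, memory and foresight save only a constant factor. We also obtain the optimal trade-off between sparsity and expected stability for transportation plans with arbitrary marginals.

## 1 Introduction

A parallel computation on divisible data should give every processor the same amount of work, drawn from few data sets. Kobert et al. [10] formalized this goal for phylogenetic likelihood computations, where the *items* are partitions of an alignment and the *bins* are processors. The problem, Load Balancing with Item Fragmentation (LBIF), is NP-hard. Bals et al. [1] recently solved it in linear time when there are at least as many bins as items. One of their motivations is frequent recomputation, as in fault-tolerant inference [7].

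Once a new assignment has been computed, the data must be moved to match it. A static algorithm gives no control over this cost. Suppose that we lay out the items in a row and cut the row into $B$ equal intervals. One failure then shifts every cut, and it can displace a constant fraction of all data. Giving every bin an equal share of every item avoids this, but it places $N$ fragments in each bin.

We ask whether a static algorithm can have exact balance, few fragments, and little movement at once. Such an algorithm has the practical advantage of consistent hashing [9]. Processors that agree on the current instance agree on the assignment, even if they observed the failures in different orders.

There is a reason to expect a logarithmic overhead. For *indivisible* unit items that may fill all slots, Kuszmaul [12] proved a nearly logarithmic lower bound for every stateless rule, randomized or not. We show that three fragments per bin bring the overhead down to $O(\log\log N)$, and that this is optimal for $B=N$.

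**Related work.** Two-fragment assignments also underlie Walker's alias method [18]. Packing splittable items with a bound on the fragments per bin is studied in [5, 6]. Measuring movement relative to the size of a change follows Sanders, Sivadasan, and Skutella [16]. Our version of this measure is Lipschitz continuity under shared randomness, as studied by Kumabe and Yoshida [11].

Stateless rules are also called strongly history independent [15] or memoryless [4]. Berger et al. [4] achieve logarithmic expected cost for indivisible unit items at full load. Consistent hashing with bounded loads [14] allows an imbalance, as does recent work on adaptive bin deletions [8]. The work closest to ours in technique is that of Bender, Kuszmaul, Shi, and Silver [3]. They place $m$ balls into $n$ bins statelessly, with two choices per ball, constant overload with high probability, and expected recourse $O(\log\log(m/n))$. We also obtain a double logarithm by repeatedly exploiting the cancellation of random errors, but their model has neither exact balance nor a bound on fragments. Bender et al. [2] prove doubly logarithmic bounds for memory allocation with fragmented requests, where the cost is space rather than movement. We know of no published sublogarithmic bound for the problem below.

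### 1.1 Formal Problem Definition and Our Contribution

All logarithms are binary, and $\|\cdot\|$ is the entrywise $\ell_1$ norm. Items and bins have arbitrary integer names.

An *instance* $I=(s,\mathcal B)$ consists of real item sizes $s_i\ge0$, with total $W$, and a finite set $\mathcal B$ of bins. Its load vector $c$ has $c_j=W/|\mathcal B|$ for $j\in\mathcal B$ and $c_j=0$ otherwise. An *assignment* is a nonnegative real matrix $X$ with row sums $s$ and column sums $c$. Its positive entries are *fragments*, and its *combinatorial load* is the largest number of fragments in a column. Let $\mathcal I(N,B)$ be the set of instances with at most $N$ items of positive size and at least $B$ bins. Put

$$d(I,I')=\|s-s'\|+\|c-c'\|.$$

Any assignments $X$ for $I$ and $X'$ for $I'$ satisfy $\|X-X'\|\ge d(I,I')/2$.

> **Stateless LBIF**
>
> **Input:** Integers $N,B\ge1$ and $k\ge2$.
>
> **Output:** A *rule* that maps every seed $\omega$ and every $I\in\mathcal I(N,B)$ to an assignment $X_\omega(I)$ of combinatorial load at most $k$.
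>
> **Objective:** Minimize the *migration factor*, the least $\lambda$ such that $\mathbb E_\omega\|X_\omega(I)-X_\omega(I')\|\le\lambda\, d(I,I')$ for all $I,I'\in\mathcal I(N,B)$.

Balance and the fragment bound thus hold for every seed. The migration bound is not amortized, and it covers any simultaneous change of sizes, items, and bins.

The following is known for a single instance. In the integer version of LBIF, fragments are integers and loads may differ by one.

**Theorem 1.1** (Bals et al. [1])**.** *For $B\ge N$, an optimal integer assignment has combinatorial load at most $2$ and can be computed in $O(N)$ time.*

Define

$$\mu(k,N,B)=\log\left(2+\frac{\log N}{\log(k+B/N)}\right).$$

Our main result is the following.

**Theorem 1.2.** *Fix $k\ge2$ and $\eta\in(0,1)$. Whenever $N\le(1-\eta)(k-1)B$, there is a rule on $\mathcal I(N,B)$ with combinatorial load at most $k$ and migration factor $O(\mu(k,N,B))$. On an instance with $b$ bins, it runs in expected time $O(b\log(2b))$. The hidden constants depend only on $k$ and $\eta$.*

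The time bound assumes unit-cost real arithmetic, including floors and logarithms, and unit-cost access to the random variables of the seed.

**Theorem 1.3.** *Let $k\ge2$ and $N\le kB$. Every rule on $\mathcal I(N,B)$ with combinatorial load at most $k$ has migration factor $\Omega(\mu(k,N,B))$, with an absolute constant. The bound also holds, amortized, for offline algorithms on a fixed sequence of bin removals.*

Together, the theorems settle the many-bins setting for every $k\ge3$.

**Corollary 1.4.** *For all $B\ge N$ and $k\ge3$, the optimal migration factor is $\Theta(\mu(k,N,B))$, with absolute constants.*

*Proof.* Split each bin into $\lfloor k/3\rfloor$ virtual bins, which preserves $d$. Apply Theorem 1.2 with three fragments and $\eta=1/2$. Since $k+B/N\le4(3+\lfloor k/3\rfloor B/N)$, the factor is $O(\mu(k,N,B))$. Theorem 1.3 gives the lower bound. ∎

For example, with three fragments the factor is $\Theta(\log\log N)$ when $B=N$ and constant when $B\ge N^{1.01}$. The results also extend to arbitrary column sums if fragments are counted in total.

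**Corollary 1.5.** *Let $D\ge8$ be an integer. Consider randomized rules that map vectors $p,q\in\mathbb R^n_{\ge0}$ of equal sum to a nonnegative matrix with marginals $p,q$ and at most $Dn$ nonzero entries. The optimal migration factor with respect to $\|p-p'\|+\|q-q'\|$ is $\Theta(\log(2+\log n/\log D))$.*

*Proof.* Assign $p$ and $q$ separately to the same $\lfloor D/4\rfloor n$ bins, using Theorem 1.2 with $k=2$ and $\eta=1/2$. If a bin receives the vectors $x$ from $p$ and $y$ from $q$, add $xy^{\mathsf T}/\|x\|$ to the output, or zero if the bin is empty. This matrix has marginals $x,y$ and at most four nonzero entries. Between two inputs it changes by at most $2(\|x-x'\|+\|y-y'\|)$. The lower bound is Lemma 4.1, sequence (b), with $N=B=n$ and $k=D$. ∎

Neither the randomness nor the slack in Theorem 1.2 can be dropped. For $k<N$, no deterministic rule has a finite migration factor (Observation 4.2). For $k=2$ and $B=N$, the factor is $\Omega(N)$ (Lemma 4.3).

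**Integer fragments.** If the sizes are integers, flow integrality lets us round every entry of $X$ up or down so that the row sums are preserved and each load is rounded up or down. This creates no fragment. Between instances with $b$ and $b'$ bins, it adds at most $k(b+b')$ to the migration. That term is $O(k\,d(I,I'))$ if the bin sets differ, $W\ge b^2$, and $W'\ge b'^2$. Apart from this remark, our results concern real fragments.

### 1.2 Paper Organization and Overview of the Algorithm

We hash the bins and pieces of the items into groups of constant size. The hashing is stable, and it guarantees that each dyadic block of $\ell$ groups has imbalance $O(\ell^{2/3})$. A *fixed* sparse network of doubly logarithmic depth can cancel every imbalance of this kind by a *linear* flow. Linearity is essential: it makes the costs of the levels add, whereas losing a constant factor per level would give a power of $\log N$. The vertices of the network are realized by portions of items, and its edges by space in the bins. Finally, each group is solved on its own.

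Section 2 develops these ingredients, and Section 3 proves Theorem 1.2. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Building Blocks

We use the standard device of random thresholds. If $u$ is uniform in $[0,1)$, then

$$\mathbb E\,\bigl|\lfloor x-u\rfloor-\lfloor x'-u\rfloor\bigr|=|x-x'|,\tag{1}$$

and the same holds for ceilings. For $0<x\le x'$, it follows that

$$\Pr\bigl[\lfloor\log x-u\rfloor\ne\lfloor\log x'-u\rfloor\bigr]\le\min\{1,\log(x'/x)\}\le2(1-x/x').\tag{2}$$

### 2.1 Scale and Item Names

**Observation 2.1.** *A rule with factor $\lambda$ on instances of total size $1$ extends to all total sizes with factor $2\lambda+1$.*

*Proof.* Normalize the instance and multiply the output by $W$. The case $W=0$ is trivial. We have $\|WX-W'X'\|\le|W-W'|+W\|X-X'\|$ and $|W-W'|\le d(I,I')/2$. The normalized instances are at distance at most $(d(I,I')+2|W-W'|)/W\le 2d(I,I')/W$. ∎

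The next reduction uses hashing with priorities, as in history-independent hash tables [15].

**Lemma 2.2.** *It suffices to prove Theorem 1.2 for items named $1,\dots,N$, with zero sizes allowed.*

*Proof.* We give the positive items distinct labels from $1,\dots,N'$, where $N'=\lfloor(1+\eta)N\rfloor$. Process them by decreasing class $\lfloor\log s_i-u\rfloor$, breaking ties by name. Each item takes the first free label in its own sequence of independent uniform labels. More than $\eta N$ labels are free whenever an item chooses.

Fix $u$ and compare the runs with and without one item. After that item, the two sets of free labels always differ in exactly one label. A later item chooses differently only if it takes this label, which has probability at most $1/(\eta N)$. So at most $1/\eta$ later items change label in expectation.

Let $Y$ be the item-by-label matrix containing $s_i$ at the label of item $i$. Suppose that one size changes from $x$ to $x'>x$. Labels can change only if $x=0$ or the class changes, which by (2) has probability at most $2(1-x/x')$. In that case, compare both runs with the run without the item. All later items have size at most $2x'$, so the expected change of $Y$ is $O(x'/\eta)$. Changing one size at a time, decreases first, gives $\mathbb E\|Y-Y'\|=O(\|s-s'\|/\eta)$.

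Now apply the theorem to the labels, noting that $N'\le(1-\eta^2)(k-1)B$ and $N'\le2N$. The labelled size vectors differ by at most $\|Y-Y'\|$. Translating the labels back to names adds at most $\|Y-Y'\|$ to the migration. The labelling takes expected time $O(N\log(2N))$. ∎

### 2.2 Constantly Many Bins

We view the support of an assignment as a bipartite graph on items and bins. The next proof refines the bin-by-bin filling of [1, 18] so that this graph is connected.

**Lemma 2.3.** *If $1\le p\le(k-1)b+1$, then any $p$ positive items have an assignment to $b$ bins with connected support, combinatorial load at most $k$, and at most $p+b$ fragments.*

*Proof.* Scale the loads to $1$ and use induction on $b$. The case $b=1$ is immediate. For $b\ge2$, let $j=\lceil p/b\rceil-1$, so that $jb<p\le(j+1)b$ and $j\le k-1$.

Suppose first that $p=(j+1)b$ and all sizes are equal. Then $j+1\le k-1$. Arrange the items on a circle and cut at the midpoint of every $(j+1)$-th item. The support is connected, and each bin has $j+2$ fragments.

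Otherwise, the $j+1$ largest items have total size greater than $1$. Sort the items increasingly, and take the first window of $j+1$ consecutive items whose total exceeds $1$. Its first $j$ items have total less than $1$. For the initial window this follows from $jb/p<1$, and otherwise from the preceding window.

Fill one bin with these $j$ items and part of the last item of the window. Both this part and the remainder are positive. There remain $p-j\le(k-1)(b-1)+1$ items: use the hypothesis if $j=k-1$, and $p\le(j+1)b$ otherwise. Apply induction. The split item connects the new bin to the others, and there are at most $(j+1)+(p-j)+(b-1)=p+b$ fragments. ∎

**Lemma 2.4.** *For $b$ fixed bins and $n=(k-1)b$ fixed items, there is a rule with combinatorial load at most $k$ whose migration factor and running time depend only on $k$ and $b$.*

*Proof.* By Observation 2.1, let $s$ range over the simplex $\|s\|=1$. For each point $s^*$, apply Lemma 2.3 to its positive items. Call the result $X^*$, and let $\gamma^*$ be its smallest positive entry. If $p$ items are positive, the bins have at least $kb-(p+b)=n-p$ unused places. Use these to attach each zero item to a bin as a leaf, and fix a spanning tree of the resulting graph.

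For any $s$, a unique matrix supported on this tree has row sums $s-s^*$ and column sums zero. It is linear in $s-s^*$, and its entries have absolute value at most $\|s-s^*\|$. If $\|s-s^*\|\le\gamma^*$, adding it to $X^*$ gives an assignment for $s$, since each attached leaf receives $s_i\ge0$. Call this affine map the *template* of $s^*$. It has combinatorial load at most $k$ and Lipschitz constant at most $kb$.

By compactness, finitely many of the open balls $\|s-s^*\|<\gamma^*/2$ cover the simplex. Fix a list of their templates. Draw $u$ uniformly from $[1,2]$ and use the first template with $\|s-s^*\|\le u\gamma^*/2$. Two inputs use different templates with probability at most $\|s-s'\|\sum 2/\gamma^*$, where the sum is over the list. In that event, their outputs differ by at most $2$. ∎

### 2.3 Stable Partitions

A *weighted set* is a finite set $A$ of names from a countable universe, with weights $w:A\to[0,1]$. The distance between two weighted sets is

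$$|A\triangle A'|+\sum_{x\in A\cap A'}|w(x)-w'(x)|.$$

For a power of two $m$, the *dyadic blocks* are the intervals obtained by repeatedly halving $\{1,\dots,m\}$.

**Lemma 2.5.** *Let $m$ be a power of two and $G\ge512$. There is a randomized rule that partitions every weighted set with $|A|\le Gm$ into $A_1,\dots,A_m$, in expected time $O(Gm\log(2m))$, with the following properties.*

1. *For every seed and every dyadic block $J$, the set $A_J=\bigcup_{j\in J}A_j$ satisfies*
$$\Bigl||A_J|-\tfrac{|J|}{m}|A|\Bigr|\le8(G|J|)^{2/3},\qquad\Bigl|w(A_J)-\tfrac{|J|}{m}w(A)\Bigr|\le8(G|J|)^{2/3}.$$
2. *For two weighted sets at distance $D$, the expected number of common elements placed in different parts is $O(D)$.*

*Proof.* We split from the top down. At a block $J$ with $|J|\ge2$, put $n=G|J|$ and make a sequence of attempts. For each attempt, the seed supplies an independent uniform sign $\chi(x)$ for every name, and a threshold uniform in $[n^{2/3},2n^{2/3}]$. Accept the first attempt in which

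$$Z=\max\Bigl\{\Bigl|\sum_{x\in A_J}\chi(x)\Bigr|,\ \Bigl|\sum_{x\in A_J}\chi(x)w(x)\Bigr|\Bigr\}$$

is at most the threshold. The signs then divide $A_J$ between the two halves of $J$.

Signs that alternate in order of weight are always accepted. Almost surely, every sign pattern occurs on every finite set. After discarding a null set of seeds, the rule therefore terminates on all inputs.

*Property 1.* Both deviations vanish at the root. If they are at most $8n^{2/3}$ at $J$, then at each half they are at most $4n^{2/3}+n^{2/3}\le8(n/2)^{2/3}$.

In particular, $|A_J|\le n+8n^{2/3}\le2n$. Since $n\ge1024$, Hoeffding's inequality gives

$$\Pr[Z>n^{2/3}]\le p_n:=4\exp(-n^{1/3}/4)\le1/2.$$

Each block thus needs at most two attempts in expectation, which proves the time bound.

*Property 2.* Call $J$ *synchronized* if the two runs accept the same attempt at every proper ancestor of $J$. Then $A_J$ and $A'_J$ are the restrictions of $A$ and $A'$ to a common set of names. These sets are disjoint for different synchronized blocks of one level. Hence the distances $D_J$ between $A_J$ and $A'_J$ sum to at most $D$ over those blocks.

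Condition on the levels above a synchronized block $J$. In each attempt, $|Z-Z'|\le D_J$. Exactly one run accepts only if $\max\{Z,Z'\}>n^{2/3}$ and the threshold lies between $Z$ and $Z'$. This has probability at most $2p_nD_J/n^{2/3}$. Both runs reject with probability at most $1/2$. So the runs accept different attempts with probability at most $4p_nD_J/n^{2/3}$.

In that event, charge all of the at most $2n$ elements of $A_J$. Every common element that changes part is charged. The expected total charge is at most $8D\sum_n p_nn^{1/3}=O(D)$, where $n$ ranges over $2G,4G,8G,\dots$ ∎

### 2.4 A Network That Cancels the Imbalance

The network below is a fat tree [13] whose branching grows as in Valiant's doubly logarithmic scheme [17].

**Lemma 2.6.** *Let $m\ge2$ be a power of two, $a\ge1$, and $\beta,M>0$. There is a directed graph with terminals $1,\dots,m$, further inner vertices, and edge capacities $w_e>0$, in which every edge ends at an inner vertex, with the following properties.*

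1. *It has at most $(2+80\beta a/M)m$ edges and at most $2\max\{1,m/a\}+40\beta m/M$ inner vertices. All terminals have the same degree.*
2. *The capacities sum to exactly $\beta$ at each terminal, to at most $M$ at each inner vertex, and to at most $5\beta m$ overall.*
3. *There is a linear map from vectors $y\in\mathbb R^m$ of sum zero to signed flows $f$ that have outflow $y_j$ at terminal $j$ and are conserved at inner vertices. It satisfies $\|f\|\le h\|y\|$, where*
$$h=O\left(\log\left(2+\frac{\log(1+m/a)}{\log(1+a)}\right)\right).$$
4. *If $|y(J)|\le\beta|J|^{2/3}$ for all dyadic blocks $J$, where $y(J)=\sum_{j\in J}y_j$, then $|f_e|\le w_e$ for all $e$.*

*Proof.* Let $\ell_0=1$, and let $\ell_{t+1}$ be the largest power of two not exceeding $\min\{m,2a\ell_t^{7/6}\}$. Stop when $\ell_h=m$. Write $q_t=\ell_{t+1}/\ell_t$, so that $2\le q_t\le2a\ell_t^{1/6}$ and $\ell_t\ge2^t$. Let $r_0=1$, and let $r_{t+1}$ be the least power of two that is at least

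$$\max\{r_t,\ 2\beta q_t\ell_t^{2/3}/M\}.$$

Give each dyadic block of size $\ell_t$ its own $r_t$ vertices. Those of level $0$ are the terminals. For $t<h$, join each block $J$ of level $t$ to the block of level $t+1$ containing it by $r_{t+1}$ edges. One of these edges enters each vertex of the larger block, and $r_{t+1}/r_t$ of them leave each vertex of $J$. On each of them, set

$$w_e=\frac{\beta\ell_t^{2/3}}{r_{t+1}},\qquad f_e=\frac{y(J)}{r_{t+1}}.$$

Property 4 is immediate.

*Property 3.* An inner vertex of a block $J$ at level $t$ receives $y(J)/r_t$. It sends the same amount if $t<h$, and this amount is zero if $t=h$. Each level contributes $\sum_J|y(J)|\le\|y\|$ to $\|f\|$. It remains to bound $h$. Whenever $\ell_{t+1}<m$, we have $\ell_{t+1}>a\ell_t^{7/6}$. For $h\ge3$, this gives

$$\max\{2,a\}^{(7/6)^{h-2}}\le\ell_{h-2}^{7/6}<m/a,$$

which implies the stated bound.

*Property 2.* A terminal has $r_1$ edges of capacity $\beta/r_1$. A vertex of level $t+1$ has incoming capacity $q_t\beta\ell_t^{2/3}/r_{t+1}\le M/2$. Its outgoing capacity is at most $\beta\ell_{t+1}^{2/3}/r_{t+1}$, which is no larger. The overall capacity is $\beta m\sum_{t<h}\ell_t^{-1/3}\le5\beta m$.

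*Property 1.* Either $r_{t+1}=r_t$ or $r_{t+1}\le4\beta q_t\ell_t^{2/3}/M$. By induction, $r_{t+1}\le1+8\beta a\ell_t^{5/6}/M$. The number of edges is $\sum_t(m/\ell_t)r_{t+1}$, and its bound follows from $\sum_t2^{-t/6}<10$. The numbers $V_t=mr_t/\ell_t$ of vertices per level satisfy

$$V_{t+1}\le V_t/q_t+4\beta m\ell_t^{-1/3}/M.$$

Summing yields $\sum_{t\ge1}V_t\le2m/\ell_1+40\beta m/M$. Finally, $m/\ell_1\le\max\{1,m/a\}$. ∎

## 3 A Stateless Rule with Optimal Migration

In this section, we prove Theorem 1.2. By Section 2.1, we may assume that the items are $1,\dots,N$ and that their total size is $1$. Let $g$ be a sufficiently large integer depending only on $k$ and $\eta$, and put

$$G=16kg,\qquad\sigma=\frac{2}{\eta g},\qquad\beta=40\sigma G^{2/3}.$$

Note that $\beta=\Theta(g^{-1/3})$ as $g$ grows.

### 3.1 The Algorithm

**Overview.** Each inner vertex of the network becomes a *filler*, a fixed amount of material taken from a single item. Each edge between two fillers becomes a *page*, a fixed amount of space that the two fillers share. Sending flow along the edge changes their shares, but not the size of the page. A filler may appear in many pages, whereas a page contains only two fillers. This is how vertices of high degree coexist with few fragments per bin.

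Every random threshold and every use of Lemma 2.4 or 2.5 draws on its own independent part of the seed. The variables $u_1,u_2,u_3$ are uniform in $[0,1)$, and $b=|\mathcal B|$.

**▶ Step 1: choose the number of groups.** Set

$$m=2^{\max\{0,\lfloor\log(b/g)-u_1\rfloor\}}.$$

If $m=1$, then $b<4g$. In this case, pad with zero items, apply Lemma 2.4, and stop.

Otherwise, $g\le b/m<4g$. Rescale the total size to $m$, undoing this at the end. Build the network of Lemma 2.6 with the above $\beta$ and

$$a=\frac{4kgm}{N},\qquad M=\frac{m}{8N}.$$

Here $a\ge kb/N\ge\max\{1,B/N\}$. The size of filler $v$ is the sum of the capacities at $v$, which is at most $M$. The size of page $e$ is $2w_e$.

**▶ Step 2: take the fillers from the items.** Item $i$ offers the *tokens* $(i,1),\dots,(i,z_i)$, where $z_i=\max\{0,\lfloor s_i/M-u_2\rfloor\}$. Let $m_0$ be the largest power of two not exceeding $\max\{1,N/g\}$. Partition the tokens into $m_0$ parts by Lemma 2.5, with unit weights.

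Distribute the fillers evenly over these parts in a fixed way. Within each part, match the fillers to distinct tokens in order of their names. The item owning a filler's token is its *host*. Subtract each filler's size from its host, and call the remaining sizes $\tilde s_i$. They are nonnegative because $z_iM\le s_i$.

**▶ Step 3: form the groups.** Cut the remaining items and the pages into *pieces*. An object of size $x$ is cut into $z=\max\{1,\lceil x/\sigma-u_3\rceil\}$ pieces, named by the object and an index. The first $z-1$ pieces have size $\sigma$, and the last takes the rest. Thus $z\le1+x/\sigma$, and all piece sizes lie in $[0,2\sigma]$. Pieces of size zero are retained.

Apply Lemma 2.5 separately to the item pieces, the page pieces, and the bins, with $m$ parts each time. A piece has weight equal to its size divided by $2\sigma$, and a bin has weight $1$. *Group* $j$ consists of the three $j$-th parts. Let $P_j$ and $Q_j$ be the total sizes of its item pieces and page pieces. Let $b_j$ be its number of bins, and let $C_j=b_jm/b$ be their total load.

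**▶ Step 4: balance the groups.** Put

$$y_j=P_j+Q_j+\beta-C_j,$$

and compute the flow $f$ of Lemma 2.6. Group $j$ receives the following *entries*:

- each of its item pieces;
- for each of its pieces of size $x$ from a page $e=(v,v')$, an amount $x(w_e+f_e)/(2w_e)$ of filler $v$ and an amount $x(w_e-f_e)/(2w_e)$ of filler $v'$;
- for each edge $e=(j,v)$ leaving terminal $j$, an amount $w_e-f_e$ of filler $v$.

**▶ Step 5: solve each group.** In group $j$, order the entries and the bins by name, pad to $(k-1)b_j$ entries, and apply Lemma 2.4. Replace every filler by its host, and merge fragments of the same item in the same bin.

### 3.2 Analysis

In the next two lemmas, hidden constants depend on $k$ and $\eta$ but not on $g$.

**Lemma 3.1.** *For sufficiently large $g$, Steps 2 and 3 are well defined.*

*Proof.* We have $m/a\le N$, $m/M=8N$, and $a/M=32kg$. By Lemma 2.6, the network has $O(g^{2/3})m$ edges and at most $2N+320\beta N\le3N$ fillers.

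Since $s_i/M-2\le z_i\le s_i/M$, there are between $6N$ and $8N$ tokens. As $N<2gm_0$, this is at most $Gm_0$. If $m_0=1$, there are enough tokens for all fillers. Otherwise, $N/m_0\ge g$, and each part has at least

$$6N/m_0-8G^{2/3}\ge\lceil3N/m_0\rceil$$

tokens, which again suffices.

There are at most $N+m/\sigma=N+\eta gm/2$ item pieces. The pages have total size at most $10\beta m$, so there are at most $O(g^{2/3})m+10\beta m/\sigma=O(g^{2/3})m$ page pieces. Since $N\le kb<4kgm$, both counts and the number of bins are at most $Gm$. ∎

**Lemma 3.2.** *For sufficiently large $g$ and every seed, the algorithm returns an assignment with combinatorial load at most $k$.*

*Proof.* The case $m=1$ follows from Lemma 2.4, so let $m>1$.

*The entries are nonnegative.* The total size of the fillers counts the capacity of each page edge twice and that of each terminal edge once. It therefore equals $\sum_jQ_j+\beta m$. Consequently, $\sum_jy_j=0$.

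For a dyadic block $J$, it follows that $y(J)$ is a signed sum of the deviations of $P(J)$, $Q(J)$, and $C(J)$ from their proportional shares. Since $m/b\le1/g\le\sigma$, Lemma 2.5 gives

$$|y(J)|\le(2\sigma+2\sigma+\sigma)\cdot8(G|J|)^{2/3}=\beta|J|^{2/3}.$$

By Lemma 2.6, $|f_e|\le w_e$ for all edges.

*The totals are correct.* The entries of filler $v$ sum to

$$\sum_{e\text{ leaving }v}(w_e+f_e)+\sum_{e\text{ entering }v}(w_e-f_e).$$

By flow conservation, this is the size of $v$. Hence every item is assigned completely. The entries of group $j$ sum to $P_j+Q_j+\beta-y_j=C_j$. Dividing them equally among its bins gives each bin load $m/b$.

*Lemma 2.4 applies.* By Lemma 2.5, $|b_j-b/m|\le8G^{2/3}$, so $1\le b_j\le5g$. Each group has at most $N/m+\eta g/2+8G^{2/3}$ item pieces. It has $O(g^{2/3})$ page pieces and $O(g^{2/3})$ terminal edges. The hypothesis of Theorem 1.2 gives $N/m\le(k-1)b/m-\eta g$. So the number of entries is at most

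$$(k-1)b_j-\eta g/2+O(g^{2/3})\le(k-1)b_j.$$

Each bin thus receives parts of at most $k$ entries, and each entry belongs to one item. ∎

From now on, $g$ is fixed and hidden constants may depend on it.

**Lemma 3.3.** *The algorithm has migration factor $O(\mu(k,N,B))$.*

*Proof.* Consider two instances of total size $1$ at distance $d$, with $b\le b'$ bins. Then

$$1-b/b'\le d/2,\qquad|\mathcal B\triangle\mathcal B'|\le b'd.$$

By (2), the runs choose different values of $m$ with probability at most $d$. This event contributes at most $2d$ to the expected migration.

Now condition on a common value of $m$. If $m=1$ and the bin sets agree, Lemma 2.4 gives migration $O(d)$. If $m=1$ and they differ, then $d\ge1/(4g)$, and the trivial bound $2$ suffices.

Let $m>1$. The runs use the same network, fillers, and pages. After rescaling, the instances are at distance $\Delta=md$, and $|\mathcal B\triangle\mathcal B'|\le4g\Delta$. We follow the difference through the steps. Their randomness is independent, so each bound can be applied conditionally on the earlier steps.

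*Step 2.* By (1), the token sets differ in at most $\Delta/M$ elements in expectation. By Lemma 2.5, the expected number of parts that differ is $O(\Delta/M)$. Each part serves at most $6g$ fillers, each of size at most $M$. The fillers that change host therefore have expected total size $O(\Delta)$. In particular, $\mathbb E\|\tilde s-\tilde s'\|=O(\Delta)$.

*Step 3.* Suppose that item $i$ has $z$ pieces in one run and $z'$ in the other. Its piece sizes differ by at most $|\tilde s_i-\tilde s'_i|+5\sigma|z-z'|$ in total. By (1), $\mathbb E|z-z'|\le|\tilde s_i-\tilde s'_i|/\sigma$. Thus the weighted sets of item pieces are at expected distance $O(\Delta)$.

Call a group *changed* if the names of its item pieces or of its bins differ between the runs. By Lemma 2.5, the expected number of changed groups is $O(\Delta)$. The page pieces and their partition are identical in both runs.

*Step 4.* Since $P_j$ and $b_j$ are bounded, Step 3 gives $\mathbb E\|P-P'\|=O(\Delta)$ and $\mathbb E\sum_j|b_j-b'_j|=O(\Delta)$. Moreover, $Q=Q'$ and

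$$\|C-C'\|\le\frac mb\Bigl(\sum_j|b_j-b'_j|+|b-b'|\Bigr).$$

Hence $\mathbb E\|y-y'\|=O(\Delta)$. By the linearity in Lemma 2.6,

$$\mathbb E\|f-f'\|=O(h\Delta).$$

The sizes of all filler entries together change by at most $2\|f-f'\|$.

*Step 5.* A changed group contributes $O(1)$, because its load is at most $5$ in each run. In every other group, the bins and the names of the entries agree. By Lemma 2.4, such a group contributes in expectation at most a constant times the change of its entry sizes. These contributions sum to $O(h\Delta)$ in expectation. Replacing the fillers by their hosts adds at most twice the total size of the fillers that change host.

Undoing the rescaling gives expected migration $O(hd)$. Since $m/a\le N$ and $a\ge\max\{1,B/N\}$, we have $h=O(\mu(k,N,B))$. ∎

*Proof of Theorem 1.2.* Lemmas 3.2 and 3.3, with the reductions of Section 2.1, give validity and the migration bound. The network, the tokens, and the pieces have total description size $O(b)$. The labelling and the four uses of Lemma 2.5 take expected time $O(b\log(2b))$. The flow is obtained from the block sums in $O(b)$ time, and each group is solved in constant time. ∎

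## 4 Lower Bounds

### 4.1 The Migration Factor Is Optimal

Let $k\ge2$ and $N\le kB$. Start with $n=\min\{N,B\}$ items of size $1$, and consider two sequences of instances $I_0,\dots,I_T$ in $\mathcal I(N,B)$:

- **(a)** Start with $2B$ bins and remove $T=B$ of them, one at a time.
- **(b)** Keep $B$ bins and remove all $T=n$ items, one at a time.

In both sequences, $n\le T\le B$, all sizes and loads are at most $1$, and $\sum_td(I_{t-1},I_t)\le2n$. A vertex that is removed has size or load at least $n/(2T)$ until its removal. In each step, every surviving bin changes its load by at most $n/(TB)$.

**Lemma 4.1.** *For either sequence, let $X_0,\dots,X_T$ be any assignments with at most $2kB$ fragments each. Then*

$$\sum_{t=1}^T\|X_t-X_{t-1}\|=\Omega\bigl(n\,\mu(k,N,B)\bigr).$$

The idea is that the effect of a few removals must reach almost all bins. Large fragments spread it slowly, and very small fragments cannot carry enough of it. Each time scale therefore forces movement in a corresponding range of fragment sizes.

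*Proof.* For $x\in(0,1]$, let $\nu(x)$ count the pairs of a step and a matrix entry such that $x$ lies between the old and new values of the entry. The total migration equals $\int_0^1\nu(x)\,dx$. Put $\psi(x)=\log(4/x)$ and $R=kB/n$.

*One window.* Consider $\tau$ consecutive steps, with $\alpha=\tau/T<1/4$. Let $X$ and $X'$ be the assignments at the two ends. We may view $X'-X$ as a flow on the item–bin graph, oriented so that the $\tau$ removed vertices are its sources. Their total supply is at least $\alpha n/2$. The sinks are the surviving bins, and each absorbs at most $\alpha n/B$.

For an edge $e$ in either support, let $\bar x_e=\max\{X_e,X'_e\}$, and give $e$ length $\psi(\bar x_e)$. At every vertex, the sum of $2^{-\psi(\bar x_e)}=\bar x_e/4$ over the incident edges is at most $1/2$. The sum of $2^{-\text{length}}$ over all nonempty walks from a vertex is therefore at most $1$. So at most $2^D$ other vertices lie within distance $D$ of it.

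Take $D=\log(1/(4\alpha))$. At most $\tau2^D\le B/4$ sinks lie within distance $D$ of a source, and they absorb at most $\alpha n/4$. In a decomposition of the flow into paths and cycles, at least $\alpha n/4$ must travel on paths longer than $D$. Hence

$$\sum_e|X_e-X'_e|\min\{\psi(\bar x_e),D\}\ge D\alpha n/4.$$

Let $x_\alpha=\alpha/(32R)$. Since $\psi$ is decreasing, the term of $e$ is at most $Dx_\alpha$ plus the integral of $\psi$ over those $x\ge x_\alpha$ that lie between $X_e$ and $X'_e$. There are at most $4kB$ edges, so the terms $Dx_\alpha$ sum to at most $D\alpha n/8$. The integrals therefore sum to at least $D\alpha n/8$.

*One time scale.* There are at least $1/(2\alpha)$ disjoint windows of $\tau$ steps. Every value between $X_e$ and $X'_e$ is crossed in some step of the window. Summing over the windows gives

$$\int_{x_\alpha}^1\nu(x)\psi(x)\,dx\ge Dn/16.\tag{3}$$

*All time scales.* Let $\mathcal Z$ be the set of powers of two $z$ with $7+\log R\le z\le\log n$. For $z\in\mathcal Z$, take $\tau=\lceil T2^{-z}\rceil$. Then $2^{-z}\le\alpha\le2^{1-z}$, so $D\ge z-3\ge z/2$ and $\psi(x_\alpha)\le7+\log R+z\le2z$. By (3),

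$$\int_0^1\nu(x)\,\frac{\psi(x)}{z}\,\mathbf 1[\psi(x)\le2z]\,dx\ge n/32.$$

For each $x$, the coefficients of $\nu(x)$ sum to at most $4$ over $z\in\mathcal Z$, as they form a geometric series. Thus the total migration is at least $|\mathcal Z|n/128$. It is also at least $n/2$, since every removed vertex must be emptied.

Finally, let $\Lambda=\log(k+B/N)\ge1$. Since $R\le(k+B/N)^2$ and $N\le kn$, we have $7+\log R\le9\Lambda$ and $\log N\le\log n+\Lambda$. By the definition of $\mathcal Z$, also $\log n\le2^{|\mathcal Z|+1}(7+\log R)$. Together, these give $\mu(k,N,B)\le|\mathcal Z|+5$. ∎

*Proof of Theorem 1.3.* In sequence (a), combinatorial load at most $k$ implies at most $2kB$ fragments. Lemma 4.1 applies to all such assignments, however they are chosen, and the distances sum to at most $2n$. For a randomized rule, take expectations. ∎

### 4.2 Randomness and Slack Are Necessary

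**Observation 4.2.** *If $k<N$, no deterministic rule on $\mathcal I(N,B)$ with combinatorial load at most $k$ has a finite migration factor.*

*Proof.* Such a rule would be continuous. Fix $N$ item names, $B$ bins, and total size $1$. Multiplying the column of one bin by $B$ gives a continuous map from the simplex of size vectors to itself. This map sends every face into itself. By a standard consequence of Brouwer's theorem, it is surjective. For some input, the bin therefore holds all $N$ items. ∎

The last lemma concerns the boundary case of Theorem 1.1. There, two-fragment assignments exist, but no choice of them is stable.

**Lemma 4.3.** *For $B=N\ge2$, every rule with combinatorial load at most $2$ has migration factor at least $N/28$.*

*Proof.* Let $Q=2N^3$. Instance $I$ has $N$ bins, $N-1$ large items of size $(N+1)Q$, and one small item of size $Q$. Each load is $NQ$. Instance $I'$ increases the small item by $N$, so $d(I,I')=2N$. We show that any assignments $X,X'$ of combinatorial load at most $2$ satisfy $\|X-X'\|\ge N^2/14$.

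Let $H$ be the graph on all items and bins whose edges are the entries of $X$ of size at least $N^2$. We may assume that these entries are positive in $X'$, since otherwise we are done. The other entries of $X$ sum to less than $Q$.

Suppose that a component of $H$ avoids the small item and has $p$ items and $q$ bins. Then $|p(N+1)Q-qNQ|<Q$, so $p(N+1)=qN$. As $p<N$, this forces $p=q=0$. Hence $H$ is connected and has at least $2N-1$ edges.

In $H$, bins have degree at most $2$, large items have degree at least $2$, and the small item has degree at least $1$. Thus $\sum_v\max\{0,\deg v-2\}\le1$. The union of the supports of $X$ and $X'$ has at most two further edges, so in this union the sum is at most $5$.

A breadth-first search tree of the union, rooted at the small item, consequently has at most seven leaves. It thus has at most seven vertices at each depth. The flow $X'-X$ sends one unit from the small item to each bin. Its norm is at least the sum of the depths of the bins, which is at least $\sum_{t=1}^Nt/7\ge N^2/14$. ∎

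## 5 Concluding Remarks

For divisible items with $B\ge N$, one fragment beyond the static bound of Bals et al. allows the assignment to be recomputed from scratch with expected migration factor $O(\log\log N)$. For every $k\ge3$, the stateless rule matches, up to a constant factor, the best worst-case guarantee of an algorithm that knows the entire sequence of instances.

The guarantee assumes that the instances do not depend on the seed. Its constants are large, and the finite table in Lemma 2.4 is obtained by compactness, so a practical version needs further work. We also leave two theoretical questions open. The first is the optimal migration factor for integer fragments when loads or changes are small. The second is whether a deterministic rule can achieve $O(\log\log N)$ if only the total number of fragments is bounded, by $O(N+B)$. Observation 4.2 does not exclude this.
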